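# A Short Proof of the Necessary Length for Vicarious Bayes Learning of HMMs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A feature map is called vicarious when it preserves the asymptotic Bayes generalization error. For hidden Markov models (HMMs), Yamazaki showed that truncating long sequences can be vicarious, and derived a length below which it cannot. Both results rest on a recursive expansion of the Kullback divergence into squared terms. We prove them without that expansion. The necessary length follows by factoring the first output out of the likelihood. The existence of vicarious truncations follows from the Cayley–Hamilton theorem, which also gives an explicit length valid for every true model.

**Keywords:** Bayes Learning, Hidden Markov Models, Generalization Error

## 1 Introduction

The cost of evaluating the likelihood of an HMM grows with the length of the data, so it is useful to know how far the sequences can be shortened without changing the learning problem. Because HMMs are singular models, their generalization error is described by a pole of a zeta function [9, 11].

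Yamazaki [10] formulated the question as *vicarious Bayes learning*. Consider a model with $K+1$ hidden states and $M+1$ letters. His main result [10, Theorem 4] is that learning all of its parameters vicariously requires a length $L$ with

$$(M+1)^{L-1}+M-1\ \ge\ (K+1)(K+M). \tag{1}$$

A companion result [10, Theorem 3] says that vicarious truncations exist when the original sequences are long enough. Both are deduced from a lemma that rewrites the divergence by repeated elimination of variables and counts the remaining squares.

Related bounds have been studied for identifiability [3, 8], where the number of parameters is compared with the number of words. That count gives $(M+1)^L-1$ on the left of Eq (1), which is a weaker condition, and it does not address the generalization error.

This paper gives direct proofs of both of Yamazaki's results. The main observation is that the left side of Eq (1) is the dimension of a product of two simplices through which the model factors.

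Section 2 recalls the coefficients of the generalization error, and Section 3 defines vicarious maps. Section 4 contains the two proofs. Sections 5 and 6 compare them with earlier arguments and conclude.

## 2 The Bayes Learning and the Zeta Function

Let $p(x|w)$ be a learning model that can attain the true model $q(x)$, and let $\varphi(w)$ be a prior density. Put

$$H(w)=\sum_x q(x)\ln\frac{q(x)}{p(x|w)},\qquad I(s)=\int H(w)^{-s}\varphi(w)\,dw. \tag{2}$$

As in [10], we work in the setting of Watanabe [9]. There the zeta function $z\mapsto I(-z)$ continues meromorphically, with largest pole $-\lambda$ of order $m$, and the asymptotic form of the generalization error for $n$ data is

$$\frac{\lambda}{n}-\frac{m-1}{n\ln n}. \tag{3}$$

This theory serves only to give the pair $(\lambda,m)$ its statistical meaning. Our proofs use the following description of the pair:

$$\lambda=\sup\{s: I(s)<\infty\},\qquad I(s)\asymp(\lambda-s)^{-m}\quad(s\uparrow\lambda). \tag{4}$$

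Here $f\asymp g$ means $cg\le f\le Cg$. The letters $c$ and $C$ denote positive constants, which may depend on the true model and the data lengths but never on $w$.

## 3 Vicarious Feature Maps

A feature map $\Phi:x\mapsto y$ carries $p$ and $q$ to distributions of $y$. Let $H_\Phi(w)$ be their divergence. The log-sum inequality gives

$$H_\Phi(w)\le H(w). \tag{5}$$

**Definition 1 ([10])** *The map $\Phi$ is vicarious if $H_\Phi$ and $H$ give the same asymptotic form (3), that is, the same pair $(\lambda,m)$.*

We use a standard comparison (cf. [11]).

**Lemma 1** *If $\min(H_\Phi,1)\asymp\min(H,1)$, then $\Phi$ is vicarious.*

**Proof:** For $s>0$, replacing a divergence by its minimum with $1$ changes $I(s)$ by at most $1$. After this replacement, the two integrals agree within a factor $C^s$. By Eq (4), they have the same $\lambda$ and $m$. **(End of Proof)**

## 4 An Application to HMMs

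### 4.1 Model Setting

The learning model has $N=K+1$ hidden states and $M+1\ge2$ letters, and it starts in state $1$. The parameter $w$ consists of the transition matrix $A=(a_{ij})$ and the output probabilities $b_{ik}$. It ranges over a compact product of simplices $W$ of dimension

$$d=\dim w=(K+1)(K+M). \tag{6}$$

The prior is continuous and positive on the interior of $W$, where all $a_{ij}$ and $b_{ik}$ are positive. The true model has $K_0+1\le N$ states. Adding unreachable states if necessary, we write $q=p(\cdot|w^*)$ with $w^*\in W$.

Let $D_k=\mathrm{diag}(b_{1k},\dots,b_{Nk})$ and $T_k=D_kA$. A word $y=y_1\cdots y_L$ has probability

$$p(y|w)=e_1^\top T_{y_1}\cdots T_{y_L}\mathbf 1, \tag{7}$$

where $e_1$ is the first unit vector and $\mathbf 1$ is the vector of ones.

The original data have length $L_0$. For $1\le L\le L_0$, the restriction map $\Phi_L$ keeps the first $L$ letters. Since $\sum_kT_k\mathbf 1=\mathbf 1$, the restricted model is again Eq (7). We write $H_L$ for its divergence and $(\lambda_L,m_L)$ for its pair.

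### 4.2 Existence of Vicarious Restriction Maps

The first theorem is [10, Theorem 3] with an explicit length.

**Theorem 1** *Let $L_e=4N^2+N2^N$. For every true model, $\Phi_L$ is vicarious whenever $L_e\le L\le L_0$. If $q(y)>0$ for all words $y$, one may take $L_e=4N^2$.*

**Proof:** Let $\chi(y)$ be $1$ if $q(y)=0$ and $0$ otherwise. Put $h_L=\min(H_L,1)$. We first note that, on $W$,

$$h_L\ \asymp\ S_L:=\sum_{|y|=L}\{p(y|w)-q(y)\}^2+\sum_{|y|=L}p(y|w)\chi(y). \tag{8}$$

Indeed, $H_L$ is the sum over $y$ of $q\ln(q/p)-q+p$. If $q=0$, this term is $p\asymp p^2+p$. If $q>0$, Taylor's theorem shows that it is at least $q(p-q)^2/2$, and at most $2(p-q)^2/q$ when $p\ge q/2$. Thus $H_L\ge cS_L$ everywhere, and $H_L\le CS_L$ where $S_L$ is small. Since $S_L$ is bounded, Eq (8) follows.

Say that a function on words has *size* $r$ if it has the form $f(y)=\alpha^\top F_{y_1}\cdots F_{y_L}\beta$ with $r\times r$ matrices $F_k$. For two such functions,

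$$\sum_{|y|=L}f(y)f'(y)=(\alpha\otimes\alpha')^\top\Big(\sum_kF_k\otimes F'_k\Big)^{L}(\beta\otimes\beta'). \tag{9}$$

By Eq (7), $p$ has size $N$, and $p-q$ has size $2N$ by a direct sum. The function $\chi$ has size $2^N$. To see this, start from the set $\{1\}$ and let the letter $k$ send a set $V$ of states to $\{j:T_k(w^*)_{ij}>0\text{ for some }i\in V\}$. These moves are $0$–$1$ matrices indexed by subsets, and $\chi(y)=1$ exactly when $y$ leads to the empty set.

Hence $S_L=\alpha^\top U(w)^L\beta$ for fixed vectors $\alpha,\beta$ and one $L_e\times L_e$ polynomial matrix $U(w)$. Its block of size $N2^N$ is omitted if $\chi=0$. By the Cayley–Hamilton theorem,

$$S_L=\sum_{j=1}^{L_e}c_j(w)S_{L-j}\qquad(L>L_e), \tag{10}$$

where the $c_j$ are polynomials and therefore bounded on $W$. By Eq (5), $h_L$ is nondecreasing in $L$. Eqs (8) and (10) now give $h_{L-1}\le h_L\le Ch_{L-1}$ for $L>L_e$. So $h_L\asymp h_{L_0}$ for $L_e\le L\le L_0$, and Lemma 1 applies. **(End of Proof)**

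### 4.3 Necessary Length

Following [10], define

$$NST(L,M)=(M+1)^{L-1}+M-1,\qquad L_m=\min\{L:NST(L,M)\ge d\}. \tag{11}$$

The necessary length concerns the case in which all $d$ parameters are learned from the original data. This is the premise of the proof in [10], where the error in that case is taken to be $d/(2n)$ [10, Eq (27)]. Accordingly, we call the true model *full* if $w^*$ is interior and $\lambda_{L_0}=d/2$. The main theorem [10, Theorem 4] is the last assertion below.

**Theorem 2** *If $w^*$ is interior and $L<L_m$, then*

$$\lambda_L\le\frac d2-\frac14. \tag{12}$$

*Hence, for a full true model, $\Phi_L$ can be vicarious only if $L\ge L_m$.*

**Proof:** The first letter is always emitted by state $1$, so

$$p(y|w)=b_{1y_1}\cdot\big(e_1^\top A\,T_{y_2}\cdots T_{y_L}\mathbf 1\big). \tag{13}$$

The two factors are probability distributions on $M+1$ letters and on $(M+1)^{L-1}$ words. Together they have $M+\{(M+1)^{L-1}-1\}=NST(L,M)$ free coordinates. By the chain rule, the Jacobian of $w\mapsto(p(y|w))_{|y|=L}$ has rank at most $NST(L,M)<d$.

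Choose orthonormal coordinates $(u,t)\in\mathbb R^{d-1}\times\mathbb R$ centered at $w^*$, with the $t$-axis in the kernel of the Jacobian at $w^*$. For small $\varepsilon$, consider the region $|u|\le\varepsilon^2$, $|t|\le\varepsilon$. There Taylor's theorem gives $p(y|w)-q(y)=O(\varepsilon^2)$. Since all $q(y)$ are positive and $\ln x\le x-1$,

$$H_L(w)\le\sum_{|y|=L}\frac{\{p(y|w)-q(y)\}^2}{p(y|w)}=O(\varepsilon^4). \tag{14}$$

The region has prior mass at least $c\varepsilon^{2d-1}$. Therefore, for each fixed $s>0$,

$$\int H_L(w)^{-s}\varphi(w)\,dw\ \ge\ c\,\varepsilon^{2d-1-4s}. \tag{15}$$

Letting $\varepsilon\to0$ shows that the integral is infinite for $s>(2d-1)/4$. This is Eq (12). **(End of Proof)**

The value $\lambda_{L_0}=d/2$ is used in [10] without verification for HMMs. For completeness, the Appendix proves that it holds for almost every true model.

**Lemma 2** *For every interior $w^*$ outside the zero set of a nonzero polynomial, $(\lambda_L,m_L)=(d/2,1)$ for all $L\ge2K+1$.*

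Consequently, if $L_0\ge2K+1$, a restriction to $L<L_m$ fails to be vicarious for almost every $w^*\in W$. In particular, a length that is vicarious regardless of the unknown true model must be at least $L_m$.

### 4.4 The Minimum Length for Two Hidden States

Let $K=1$ and $L_0\ge3$. Then $d=2M+2$, $NST(2,M)=2M$ and $NST(3,M)=M^2+3M$, so $L_m=3$. By Theorem 2 and Lemma 2, the minimum length is exactly $3$ for almost every true model. (The value $4$ given for $K=M=1$ in [10, Eq (25)] results from evaluating $d$ as $6$ instead of $4$.)

The same model shows that the premise of Theorem 2 cannot simply be dropped. Let $K_0=0$, so that the true letters are independent with a common distribution $b^*$, which we take positive. Write $b_i$ for the output distribution of state $i$. In the $\ell^1$ norm, let $\delta_L$ be the distance between $p$ and $q$ on words of length $L$, and put

$$\eta=\|b_1-b^*\|+a_{12}\|b_2-b^*\|. \tag{16}$$

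The marginals of the first two letters differ from $b^*$ by $b_1-b^*$ and by $a_{11}(b_1-b^*)+a_{12}(b_2-b^*)$. Hence $\eta\le3\delta_2$.

Given a hidden path $(s_t)$, the output distribution is a product, and its distance from $q$ is at most $\sum_t\|b_{s_t}-b^*\|$. Each event $s_t=2$ has probability at most $L_0a_{12}$. Averaging over paths gives $\delta_{L_0}\le L_0^2\eta$.

Thus $\delta_2\le\delta_{L_0}\le3L_0^2\delta_2$. By Eq (8) and Lemma 1, $\Phi_2$ is vicarious for this true model although $2<L_m$. The bound would therefore be false if it were read as a claim about each redundant true model separately.

## 5 Discussions

In [10], the number $NST(L,M)$ emerges from an elimination of the variables $b_{i,M+1}$, a change of coordinates and a count of terms (Eqs (34)–(50) there). Eq (13) replaces that whole computation. Eqs (14) and (15) replace the subsequent comparison of equations with unknowns, and they bound the loss in $\lambda$ from below by $1/4$. For existence, the recurrence (10) replaces both the expansion and the Noetherian argument. It also covers true models with words of probability zero, for which the divergence need not be comparable to the sum of squared differences. The two proofs are independent of each other and of Lemma 2.

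The individual tools are known. The idea of comparing a count with $\dim w$ is Yamazaki's [10], and it also appears in [8]. That a degenerate Fisher matrix lowers $\lambda$ is a familiar feature of singular models [9], and exact values are studied in [5]. For positive $q$, Eq (8) is the usual reduction to squares [6, 10]. Eq (9) is a standard device for weighted automata [4, Section 4.1], and squared distances between probabilistic automata are computed in [2]. The representation of $\chi$ is the subset construction [7]. The Appendix adapts the diagonalization method of [1, 3] to a fixed initial state.

We have not optimized $L_e$, and, like [10], we do not claim that $L_m$ is sufficient in general.

## 6 Conclusion

We gave short proofs of Yamazaki's two theorems on the data length of HMMs. The necessary length comes from the independence of the first letter from the rest of the sequence. A sufficient length comes from a linear recurrence for a quantity comparable to the divergence.

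## Appendix

### Proof of Lemma 2

Let $P$ have rows $e_1^\top T_1^i$ and let $R$ have columns $T_1^j\mathbf 1$, for $0\le i,j\le K$. Define

$$\Delta(w)=\det A\,\det P\,\det R\prod_{i<j}(b_{i1}-b_{j1}). \tag{17}$$

No factor vanishes identically. For $P$, take $A$ to be the cyclic shift $i\mapsto i+1$ and all $b_{i1}>0$, which makes $P$ diagonal and invertible. For $R$, take $A$ to be the identity, which makes $R$ a Vandermonde matrix in the $b_{i1}$. So $\Delta$ is a nonzero polynomial. Fix an interior $w^*$ with $\Delta(w^*)\ne0$, and let $L\ge2K+1$.

The entries of

$$g=P\mathbf 1,\qquad Q=PR,\qquad Q_k=PT_kR \tag{18}$$

are the probabilities of the words $1^i$, $1^{i+j}$ and $1^ik1^j$. They are therefore linear functions of the vector $p=(p(y|w))_{|y|=L}$, and so is $Q_+=\sum_kQ_k=PAR$. Whenever $p$ is close to $q$, the matrices $Q$ and $Q_+$ are invertible. Then so are $P$, $A$ and $R$, and

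$$Q_+Q^{-1}=PAP^{-1},\qquad Q_kQ_+^{-1}=PD_kP^{-1}. \tag{19}$$

At $p=q$, the matrix $Q_1Q_+^{-1}$ has distinct real eigenvalues. Its spectral projections are thus smooth functions of $p$ near $q$. Up to order they are $Pe_ie_i^\top P^{-1}$, so they send $g$ to the columns $Pe_i$ of $P$. Eq (19) then recovers $A$ and all $D_k$, up to one common relabeling of the states.

Each step of this recovery is smooth, hence Lipschitz, on a small Euclidean ball around $q$. By Pinsker's inequality, every $w$ with sufficiently small $H_L(w)$ has $p$ in this ball and satisfies

$$\min_\sigma|w-\sigma w^*|^2\le C\|p-q\|^2\le 2CH_L(w), \tag{20}$$

where $\sigma$ runs over the $N!$ relabelings. The points $\sigma w^*$ are interior, so $\varphi\asymp1$ near them. Conversely, the inequality in Eq (14) gives $H_L(w)\le C|w-w^*|^2$ near $w^*$. Hence, as $s\uparrow d/2$,

$$\int H_L(w)^{-s}\varphi(w)\,dw\ \asymp\int_{v\in\mathbb R^d,\ |v|\le1}|v|^{-2s}\,dv\ \asymp\ \frac1{d-2s}. \tag{21}$$

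By Eq (4), $(\lambda_L,m_L)=(d/2,1)$. **(End of Proof)**
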